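# The Optimal Rate of Higher-Order Runge-Kutta Methods With Small Constant Steps for Accelerated Convex Optimization

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** Implicit Runge-Kutta integrators have been proposed as a way to transfer the rate $O(t^{-p})$, $p\ge2$, of a second-order ordinary differential equation (ODE) to an optimization algorithm. We determine how far this can go for convex functions with bounded derivatives of orders $2,\dots,q+1$. The step size is constant and sufficiently small, and may be tuned to the number $N$ of steps. For every Runge-Kutta method of order at least two, the worst-case error over all dimensions is $\Omega(N^{-q})$. If $p>q$ and the step size is fixed, this error exceeds $\exp(cN^{\min\{p-q,1\}})$ for large $N$. Conversely, we construct A-stable methods of arbitrarily high order that attain $O(N^{-\min\{p,q\}})$ when a suitable exact solution of the stage equations is used. We also show that the bound $O((1-c\mu)^NN^{-p})$, stated by Chen and Li for $\mu$-strongly convex functions, can hold uniformly in $\mu$ for methods of arbitrarily high order if and only if $3\le p\le q$.

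**INDEX TERMS** Implicit Runge-Kutta methods, lower bounds, ordinary differential equations, convex optimization.

## I. INTRODUCTION

Nesterov's accelerated gradient method [1] has a second-order ODE as its continuous limit [2]. The Bregman Lagrangian [3] embeds this ODE in a family whose solutions minimize a convex function at the rate $O(t^{-p})$, for any $p\ge2$. Since $p$ is free in continuous time, the speed of an algorithm obtained in this way is decided by the discretization.

Zhang *et al.* [4] proved the rate $O(N^{-pr/(r+1)})$ for explicit Runge-Kutta methods of order $r$, assuming $r+2$ derivatives and a flatness condition of degree $p$. A linear stability analysis shows that methods with bounded stability domains gain nothing from rescaling time [5]. Implicit steps escape this restriction, and gradient-oracle lower bounds do not apply to them. Indeed, proximal schemes, which are first-order accurate, attain every exponent without smoothness [6], [7]. Rates have also been transferred by discrete gradients [8] and by dissipative symplectic integrators [9]. Chen and Li [10] considered A-stable Runge-Kutta methods of higher order. For $\mu$-strongly convex functions with a Lipschitz $q$-th derivative, $q\ge p$, they stated that a small fixed step size gives

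$$f(x_N)-f^*\le C(1-c\mu)^NN^{-p},\tag{1}$$

with $C$ and $c$ independent of $\mu$.

The closest negative results concern stationary momentum methods, which can cycle or diverge on smooth strongly convex functions [11], [12], and the loss of contractivity of Runge-Kutta methods on convex gradient systems [13]. Dilating a cycle makes the higher derivatives small [11], but it also moves the initial point far from the minimizer. These results therefore leave open what higher smoothness achieves at a given initial distance.

In this paper, we answer that question for Runge-Kutta methods of order at least two with small constant steps. The best worst-case rate is exactly $N^{-q}$. For the lower bound, we let the iterates rebound from a chain of convex walls and gain speed at each one. For the upper bound, we construct A-stable methods that attain $O(N^{-p})$ for all $p\le q$, with no flatness condition and no loss in the exponent. We also show that (1) is false in the generality of [10], but holds for the new methods when $3\le p\le q$.

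Several ingredients are borrowed. Our integrators add one dissipative term to the Hamiltonian boundary value methods of [14] (see also [15]), and our order proof follows [14]. Quadrature error as an obstruction to energy conservation appears in [16]. Using a fresh coordinate at each phase is standard in oracle lower bounds [17].

Section II gives the setting and the integrators. Section III proves the upper and lower bounds, using lemmas established in Section IV. Section V examines the geometric factor in (1), and Section VI discusses what remains open.

## II. PROBLEM FORMULATION AND PRELIMINARY

We minimize a convex function $f:\mathbb R^d\to\mathbb R$ that has a minimizer $x^*$ and minimum $f^*$. Throughout, $p\ge2$ is real and $q\ge1$ is an integer. Unless stated otherwise, $c$, $C$ and the constants in $O(\cdot)$ and $\asymp$ are positive and depend only on $p$, $q$ and the integrator.

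### A. THE ODE AND THE FUNCTION CLASS

With time shifted by one, the ODE of [10] is

$$\dot x=v,\qquad \dot v=-\frac{2p+1}{t}v-p^2t^{p-2}\nabla f(x),\qquad x(1)=x_0,\quad v(1)=0.\tag{2}$$

We write it as $\dot y=F(t,y)$ with $y=(x,v)$. We use the following variant of the Lyapunov functions in [4], [10]:

$$\mathcal E(t,y)=t^p(f(x)-f^*)+\frac{t^2}{8p^2}\|v\|^2+\frac32\Big\|x-x^*+\frac{t}{2p}v\Big\|^2 .$$

**Definition 1:** The class $\mathcal F_q$ consists of the pairs $(f,x_0)$, in any dimension, such that $f\in C^{q+1}$ is convex, $\|\nabla^if\|\le1$ everywhere for $2\le i\le q+1$, and $\|x_0-x^*\|\le1$ for some minimizer $x^*$.

This is a normalized form of [10, Assumption 13]. We omit the bound on the gradient, which no strongly convex function satisfies globally. We also keep $q$ separate from the order of the integrator.

### B. RUNGE-KUTTA INTEGRATORS

**Definition 2:** Let $t_n=1+nh$. An $s$-stage Runge-Kutta method with real coefficients $a_{ij},b_i$ and nodes $c_i=\sum_ja_{ij}$ computes

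$$Y_i=y_n+h\sum_ja_{ij}F(t_n+c_jh,Y_j),\qquad y_{n+1}=y_n+h\sum_ib_iF(t_n+c_ih,Y_i).$$

On $\dot y=\lambda y$ it gives $y_{n+1}=R(h\lambda)y_n$ with $R$ rational. It is A-stable if $|R(z)|\le1$ for $\operatorname{Re}z\le0$.

We put $\mathcal E_n=\mathcal E(t_n,y_n)$. Every method of order at least two satisfies

$$\sum_ib_i=1,\qquad \sum_ib_ic_i=\tfrac12 .\tag{3}$$

### C. A FAMILY OF DISSIPATIVE INTEGRATORS

Fix $m\ge2$ and let $k=(q+1)(m+1)$. Let $Q$ be the Gauss quadrature rule on $[0,1]$ with nodes $\theta_1,\dots,\theta_k$. It has positive weights and is exact up to degree $2k-1$. Let $\ell_j$ be the orthonormal Legendre polynomials on $[0,1]$, and put $I_j(\theta)=\int_0^\theta\ell_j$ and $Pz=\sum_{j\le m}Q[\ell_jz]\,\ell_j$.

**Definition 3:** The integrator $\mathcal M_{m,q}$ sets $y_{n+1}=Y(1)$, where $Y=y_n+\sum_{j=0}^m\gamma_jI_j$ and

$$\begin{aligned}\gamma_j&=hQ\big[\ell_jF(t_n+h\theta,Y)\big],\qquad j<m,\\ \gamma_m&=hQ\big[\ell_mF(t_n+h\theta,Y)\big]+h\big(F(t_n,y_n+\gamma_m)-F(t_n,y_n)\big).\end{aligned}\tag{4}$$

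This is a Runge-Kutta method with the $k+2$ stages $Y(\theta_i)$, $y_n+\gamma_m$ and $y_n$. Without the last term in (4), it is a method of [14].

**Lemma 4:** $\mathcal M_{m,q}$ is A-stable and has order at least $2m+1$.

*Proof:* For $\dot y=\lambda y$, put $z=h\lambda$ and $\hat Y_j=\int_0^1\ell_jY$. Then $\gamma_j=z\hat Y_j$ for $j<m$, and $\gamma_m=\frac z{1-z}\hat Y_m$. If $\operatorname{Re}z\le0$, then

$$|y_{n+1}|^2-|y_n|^2=2\sum_j\operatorname{Re}\big(\overline{\hat Y_j}\gamma_j\big)\le0 .$$

The equations are uniquely solvable for all but finitely many $z$, so A-stability follows.

For the order, treat $t$ as a state variable and let $F$ be smooth. Suppose that $\gamma_j=O(h^{\min\{j+1,\nu\}})$ for all $j$, as is true for $\nu=1$. Then the $i$-th $\theta$-derivatives of $Y$ and $F(Y)$ are $O(h^{\min\{i,\nu\}})$. Since $Q[\ell_j\,\cdot\,]$ annihilates polynomials of degree less than $j$, (4) gives the hypothesis for $\nu+1$. Hence $\gamma_j=O(h^{j+1})$ and $Y^{(i)}=O(h^i)$.

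The defect $\Delta=Y'-hF(Y)$ is therefore $O(h^{m+2})$, and $Q[\ell_j\Delta]=0$ for $j<m$. By the Gröbner-Alekseev formula [18], the local error is $\int_0^1\Psi\Delta$, where $\Psi(\theta)$ is the Jacobian at $Y(\theta)$ of the flow over time $(1-\theta)h$. We have $\Psi^{(i)}=O(h^i)$. Replacing the integral by $Q$ costs $O(h^{2k+1})$. Subtracting from $\Psi$ its Taylor polynomial of degree $m-1$ gives $Q[\Psi\Delta]=O(h^{2m+2})$. ■

## III. CONVERGENCE ANALYSIS

### A. THE UPPER BOUND

The equations (4) may have several solutions, so we specify one. Let $\xi_j$ denote the $x$-component of $\gamma_j$.

> **Algorithm 1** Computation of $\{x_n\}$
> 1. Choose $m\ge2$ and $h>0$, and set $y_0=(x_0,0)$.
> 2. At step $n$, take a solution of (4) that minimizes $\sum_j\|\xi_j\|^2$.
> 3. Set $y_{n+1}=y_n+\gamma_0$.

Assume that $\nabla^qf$ is $L$-Lipschitz, and normalize $x^*=0$, $f^*=0$. For one step from $t=t_n$, put

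$$\eta=\frac ht,\quad \sigma=p\eta,\quad \phi=t^pf,\quad \alpha(\theta)=\frac{(2p+1)\eta}{1+\eta\theta},\quad \rho(\theta)=(1+\eta\theta)^{p-2}.$$

Write $Y(\theta)=(x(\theta),\frac ptw(\theta))$, $\zeta=\int_0^1\ell_mw'$ and $G=\nabla\phi(x_n+\xi_m)-\nabla\phi(x_n)$. Then (4) becomes

$$x'=\sigma u,\quad u=Pw+\zeta\ell_m,\quad w'=-P\big[\alpha w+\sigma\rho\nabla\phi(x)\big]-\big(\alpha(0)\zeta+\sigma G\big)\ell_m .\tag{5}$$

With $a=\int_0^1\ell_{m+1}I_m$, it follows that

$$w=u+(a\ell_{m+1}-\ell_m)\zeta .\tag{6}$$

We measure the step by the nonnegative quantities

$$U^2=\int_0^1\|u\|^2=\sigma^{-2}\sum_j\|\xi_j\|^2,\qquad \Phi=Q[\phi(x)],\qquad D=\|\zeta\|^2+\langle G,\xi_m\rangle .$$

By (6), $\|w\|+\|w'\|\le C(U+\|\zeta\|)$ on $[0,1]$. For $\varepsilon\le1$, we call a solution of (5) *$\varepsilon$-regular* if

$$\eta\le\varepsilon\qquad\text{and}\qquad \Lambda:=Lt^p(\sigma U)^{q+1}\le\varepsilon\eta U^2 .$$

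A quantity is *negligible*, and is denoted by $\mathcal N$, if for every $\delta>0$ there are $\varepsilon_\delta,C_\delta>0$, depending only on $\delta,m,p,q$, such that

$$|\mathcal N|\le\delta(U^2+\Phi)+C_\delta D$$

for all $\varepsilon_\delta$-regular solutions.

**Proposition 5:** There are constants $\varepsilon>0$, $C_0,K_1\ge1$ and $\vartheta\in[\frac12,1)$ such that every $\varepsilon$-regular solution satisfies

$$\mathcal E_{n+1}\le\mathcal E_n,\qquad U^2+\int_0^1\|w'\|^2\le C_0\mathcal E_n .\tag{7}$$

If $f$ is also $\mu$-strongly convex and $\mu h^2t_n^{p-2}\ge K_1$, then $\mathcal E_{n+1}\le\vartheta\mathcal E_n$.

*Proof:* Let $H=\frac12\|w\|^2+\rho\phi(x)$ and $V=(1+\eta\theta)\langle x,w\rangle+\|x\|^2$. Then

$$\mathcal E_n=H(0)+\tfrac32V(0),\qquad \mathcal E_{n+1}=(1+\eta)^2H(1)+\tfrac32V(1).$$

Lemma 10 in Section IV gives

$$H(1)-H(0)=-D+\eta\big[(p-2)\Phi-(2p+1)U^2+\mathcal N\big],\tag{8}$$

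$$H(1)=\tfrac12U^2+\Phi+\mathcal N,\tag{9}$$

$$V(1)-V(0)\le\eta\big[pU^2-p\Phi+\mathcal N\big].\tag{10}$$

Combining them, we obtain for small $\varepsilon$

$$\mathcal E_{n+1}-\mathcal E_n\le-D+\eta\Big[-\frac p2(U^2+\Phi)+\mathcal N\Big]\le-\frac D2 .\tag{11}$$

Since $H(1)\le4\mathcal E_{n+1}$, (9) and (11) give $U^2+\Phi+D\le C\mathcal E_n$. This proves (7).

In the strongly convex case, $\phi(x)\ge K_1\|x\|^2/(2\eta^2)$. As $x$ is a polynomial of degree at most $m+1$, we get

$$\eta^{-1}\max_{[0,1]}\|x\|+U\le C\sqrt{\Phi/K_1}.$$

Hence $|V|/\eta\le C\Phi/K_1+CD$. Now (10) gives $p\Phi\le C\Phi/K_1+\Phi/2+CD$, with $C$ independent of $K_1$. For large $K_1$ we conclude that $U^2+\Phi\le CD$. By (9) and (11), $\mathcal E_{n+1}\le CD\le2C(\mathcal E_n-\mathcal E_{n+1})$. ■

**Theorem 6:** Let $f$ be convex with a minimizer and an $L$-Lipschitz $q$-th derivative. There is $c=c(m,p,q)>0$ such that, if

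$$h\le c\qquad\text{and}\qquad L\,\mathcal E_0^{(q-1)/2}h^qt_n^{p-q}\le c\quad(0\le n<N),\tag{12}$$

then Algorithm 1 is well defined for $N$ steps and

$$f(x_N)-f^*\le\mathcal E_0(1+Nh)^{-p}.\tag{13}$$

If in addition $p>2$ and $f$ is $\mu$-strongly convex with $\mu\le1$, then

$$f(x_N)-f^*\le2\mathcal E_0(1+Nh)^{-p}\exp\big(-c(\mu h^p)^{1/(p-2)}N\big).\tag{14}$$

For $p\le q$, one step size satisfies (12) for all $N$.

*Proof:* We may assume $\mathcal E_0>0$. Suppose inductively that $\mathcal E_n\le\mathcal E_0$. Since

$$\Lambda=p^{q+1}Lh^qt^{p-q}U^{q-1}\cdot\eta U^2,$$

condition (12) makes every solution with $U^2\le2C_0\mathcal E_0$ $\varepsilon$-regular.

To prove that such a solution exists, regard (5) as an equation for $(u,w')$ and replace $f$ by $\lambda f$, $0\le\lambda\le1$. This increases neither $L$ nor $\mathcal E_n$. By (7), no solution lies on the sphere $U^2+\int\|w'\|^2=2C_0\mathcal E_0$. For $\lambda=0$ the equation is affine, and it is uniquely solvable because $\alpha$ is small. Its solution is regular, since we may take $L=0$, so it lies inside the sphere. Homotopy invariance of the Brouwer degree gives a solution inside the sphere for $\lambda=1$.

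By (7), the solutions with $U^2\le2C_0\mathcal E_0$ form a compact set. Thus a solution with minimal $U$ exists and is regular, and $\mathcal E_{n+1}\le\mathcal E_n$. This proves (13).

For (14), the factor $\vartheta$ applies at every step $n\ge N_1:=\lceil(K_1/(\mu h^p))^{1/(p-2)}\rceil$. It remains to note that $\vartheta^{\max\{N-N_1,0\}}\le2\vartheta^{N/N_1}$. ■

### B. THE LOWER BOUND

For $p\ge q$ and $Nh\ge1$, condition (12) asks that $t_N^p/N^q$ be small. We now show that the worst-case error of every higher-order method grows exponentially in this same quantity, until the quantity reaches $N$.

**Theorem 7:** Fix a Runge-Kutta method satisfying (3). There are $h_0,c>0$ with the following property. Let $0<h\le h_0$, $N\ge1$, $T=1+Nh$ and $K=\min\{T^p/N^q,N\}$. Then there is a pair $(f,x_0)\in\mathcal F_q$ in dimension at most $N+1$, with $f$ strongly convex and $C^\infty$, such that the stage equations of the first $N$ steps are uniquely solvable and

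$$f(x_N)-f^*\ge c\,T^{-p}e^{cK}.\tag{15}$$

*Proof:* From now on, put $\tau=(t-1)/h$ and $u=hv$. The method then acts with unit step on

$$x'=u,\quad u'=-\hat\alpha u-\hat\rho\nabla f(x),\qquad \hat\alpha=\frac{(2p+1)h}{1+h\tau},\quad \hat\rho=p^2h^2(1+h\tau)^{p-2}.\tag{16}$$

After the stage positions are eliminated, the stage equations are a global contraction if $h_0$ and $\hat\rho(N)\sup\|\nabla^2f\|$ are small. Our functions will have this property, so it suffices to exhibit one trajectory.

It also suffices to construct a convex $f$ with derivative bounds $\frac12$. Adding $\frac\mu2\|x-x^*\|^2$ with small enough $\mu$ then preserves (15), with a smaller $c$, by continuity. We take $x_0=0$.

*Step 1: A constant slope.* Let $g=g_0T^{-p}$ with $g_0$ a small constant, and consider $f'\equiv-g$ on $\mathbb R$. By (3), the $x_n$ increase and

$$u_{n+1}=\big(1-\hat\alpha(n)(1+O(h))\big)u_n+g\hat\rho(n)(1+O(h)).$$

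Since $\hat\rho$ is nondecreasing, $u_n\le2gn\hat\rho(n)$. Over the last half of the first $n$ steps, the sum of the $\hat\alpha$ is bounded and $\hat\rho\asymp\hat\rho(n)$. Hence $u_n\asymp gn\hat\rho(n)$.

As $N^2\hat\rho(N)\le p^2T^p$, all stage velocities up to step $N$ are $O(g_0/N)$. We fix $g_0$ so that all positions and stage positions stay in $[-\frac14,\frac14]$.

Let $\Sigma$ be a smooth convex function with $\Sigma=0$ on $(-\infty,0]$ and $\Sigma'=1$ on $[\frac12,\infty)$. The function $f(x)=g\Sigma(1-x)$ produces the trajectory above. It has the required derivative bounds for small $g_0$, and $f(x_N)\ge g/4$. This proves (15) when $K$ is at most any given constant $K_0$.

Now let $K>K_0$. Then $N$ and $T$ are large, and for $N/5\le\tau\le2N$,

$$\hat\alpha=O(1/N),\qquad \hat\rho'/\hat\rho=O(1/N),\qquad \hat\rho\asymp T^p/N^2 .\tag{17}$$

Let $M$ be the least even integer with $M\ge C_1\sqrt{N/K}$. We choose first $C_1$ and then $K_0$ large. Thus $M\ge C_1$ is large and $M^2/N\le9C_1^2/K_0$ is small. The constants in $O(\cdot)$ below do not depend on $C_1$ or $K_0$.

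*Step 2: The launch.* Let $X$ be the largest position or stage position in the first $n_0=\lceil N/4\rceil$ steps of Step 1. Then $X=x_{n_0}+O(1/N)$ and $u_{n_0}\asymp1/N$. Writing $x^{(j)}$ for coordinates and $e_j$ for unit vectors, define

$$f_0(x)=\frac gN\,\Sigma\big(1+N(X-x^{(1)})\big).$$

This function reproduces the first $n_0$ steps along $e_1$, and it vanishes for $x^{(1)}\ge X+1/N$. Afterwards the velocity changes by $O(N^{-2})$ per step. After $O(1)$ further steps, all stages lie in the region where $f_0=0$, and only friction acts.

Choose integers $n_1\in[N/3,N/2]$ and $J$ with $N=n_1+3M(J-1)+3M/2$. Then $N/(6M)\le J\le N$. Put $n_j=n_1+3M(j-1)$. At step $n_1$ the velocity is $\nu_1e_1$ with $\nu_1\asymp1/N$, and $X+c\le x_{n_1}^{(1)}\le1$. Every earlier stage has first coordinate at most $x_{n_1}^{(1)}+O(\nu_1)$.

*Step 3: The walls.* Suppose that the velocity at step $n_j$ is $\nu_je_j$. By (17), Lemma 11 in Section IV applies to the steps from $n_j$ to $n_{j+1}$, after a shift of time, with coefficients $\hat\alpha$ and $\hat\rho/\hat\rho(n_j)$. It provides a convex wall $W$, a phase $\theta_0$, a reference motion $Z$ and a rebound factor $\varkappa\in[1+c/M,\,1+C/M]$.

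Let $\lambda=1-O(M/N)$ be the factor by which friction alone multiplies a velocity during these steps. Define $\varphi=\pi/4+O(1/M)$ by $\tan^2\varphi=\varkappa/\lambda$, and set

$$\mathbf a=\cos\varphi\,e_j-\sin\varphi\,e_{j+1},\qquad \mathbf a^\perp=\sin\varphi\,e_j+\cos\varphi\,e_{j+1},$$

$$A_j(x)=-M-\theta_0+\frac{\langle\mathbf a,x-x_{n_j}\rangle}{\nu_j\cos\varphi},\qquad f_j(x)=\frac{\nu_j^2\cos^2\varphi}{\hat\rho(n_j)}\,W(A_j(x)).$$

Run these $3M$ steps with $f_j$ alone. The Runge-Kutta equations split: $A_j(x)$ follows the scalar problem of Lemma 11, and the components orthogonal to $\mathbf a$ feel only friction. The outgoing velocity is

$$\nu_j\big(-\varkappa\cos\varphi\,\mathbf a+\lambda\sin\varphi\,\mathbf a^\perp\big)=\sqrt{\varkappa\lambda}\,\nu_je_{j+1}=:\nu_{j+1}e_{j+1}.$$

Since $M^2/N$ is small,

$$(1+c/M)\nu_j\le\nu_{j+1}\le2\nu_j .\tag{18}$$

We repeat this for $j=1,\dots,J$ and let $f=\sum_{j=0}^Jf_j$ on $\mathbb R^{J+1}$.

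*Step 4: The walls do not interfere.* Consider the position and the stages at step $n_j+l$ of the $j$-th rebound. By Lemma 11, their displacements from $x_{n_j}$ in coordinates $j$ and $j+1$ are, respectively,

$$\frac{\nu_j}2\Big(l\pm\big(M+Z(l-M)\big)\Big)+O(\nu_j).$$

No other coordinate moves. Both main terms vanish at $l=0$ and are nondecreasing in $l$, because $|Z'|\le1$.

The function $A_j$ depends only on $x^{(j)}$ and $x^{(j+1)}$. It increases in the first and decreases in the second, with slopes $O(1/\nu_j)$.

- Before step $n_j$, every stage has $x^{(j+1)}=0$ and $x^{(j)}\le x^{(j)}_{n_j}+O(\nu_j)$.
- From step $n_{j+1}$ on, $x^{(j)}$ is constant and $x^{(j+1)}\ge x^{(j+1)}_{n_{j+1}}-O(\nu_j)$.

In both cases $A_j\le-M+O(1)<0$, so $f_j$ and its gradient vanish. Likewise $f_0$ is inactive from step $n_1$ on. The sequence we constructed is therefore a trajectory for $f$. Moreover $f\ge0=f(x_{n_1})$, so $x^*=x_{n_1}$ is a minimizer with $\|x^*-x_0\|\le1$.

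*Step 5: Derivatives and final error.* Let $2\le i\le q+1$. By Lemma 11, (17) and $\nu_j\ge c/N$,

$$\|\nabla^if_0\|\le CN^{i-1}T^{-p},\qquad \|\nabla^if_j\|\le CN^iT^{-p}M^{-2}\quad(j\ge1).$$

The walls with even $j$ depend on mutually orthogonal directions, so their sum obeys the same bound as a single wall. The same holds for odd $j$. Since $M^2\le N$ and $K\le T^p/N^q$,

$$\|\nabla^if\|\le CN^iT^{-p}M^{-2}\le C/C_1^2,\qquad \hat\rho(N)\|\nabla^2f\|\le C/M^2\le C/C_1^2 .$$

These are the required bounds when $C_1$ is large.

Step $N$ is the middle of the last rebound, where $W\ge\frac14$. By (18),

$$f(x_N)\ge c\,\nu_J^2/\hat\rho(n_J)\ge c\,T^{-p}(1+c/M)^{J-1}.$$

Finally, $J/M\ge N/(6M^2)\ge K/(54C_1^2)$, which gives (15). ■

**Corollary 8:** The following hold for the worst-case error on $\mathcal F_q$ after $N$ steps.

(a) For every method of order at least two and every $h\le h_0$, it is at least $cN^{-\min\{p,q\}}$.

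(b) For such a method, if $p>q$ and $h\le h_0$ is fixed, it is at least $\exp(c_hN^{\min\{p-q,1\}})$ for some $c_h>0$ and all large $N$.

(c) For Algorithm 1 with $h=cN^{\min\{q/p-1,\,0\}}$, it is at most $CN^{-\min\{p,q\}}$.

*Proof:* Since $T\le2N$, the right side of (15) is at least $cN^{-p}$. If $K=T^p/N^q$, it is also at least $cN^{-q}$, because $e^{cK}\ge cK$. If $K=N$, it is bounded below by a constant. This proves (a). Part (b) follows from $K\ge\min\{h^pN^{p-q},N\}$. For (c), we have $L=1$ and $\mathcal E_0\le2$, so the stated $h$ satisfies (12), and (13) applies. ■

## IV. ENERGY ESTIMATES

### A. ONE STEP OF THE DISSIPATIVE INTEGRATOR

The first lemma shows that dissipation in a single direction controls the errors of the projection $P$, however stiff the problem is. Let $I=(I_0,\dots,I_m)$, and let $e$ be the last unit vector of $\mathbb R^{m+1}$.

**Lemma 9:** Let $\psi\ge0$ be convex on $\mathbb R^{m+1}$ with a $\Lambda$-Lipschitz $q$-th derivative. Put $\Phi=Q[\psi(I)]$ and $D_\psi=\partial_e\psi(e)-\partial_e\psi(0)$.

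(a) On each fixed ball, $\psi+\|\nabla\psi\|=O(\Phi+\Lambda)$.

(b) For every $\delta>0$ there is $C_\delta$, depending only on $\delta,m,q$, such that

$$\max_i|\partial_e\psi(I(\theta_i))|+\|\nabla\psi(e)-\nabla\psi(0)\|\le\delta\Phi+C_\delta(D_\psi+\Lambda).$$

*Proof:* The polynomials $1,I_0,\dots,I_m$ are independent and have degree at most $m+1<k$. Hence the convex hull of the points $I(\theta_i)$ has nonempty interior. On this hull, $0\le\psi\le C\Phi$ by convexity. On each fixed ball, $\psi$ is within $O(\Lambda)$ in $C^1$ of its Taylor polynomial of degree $q$. The coefficients of that polynomial are therefore $O(\Phi+\Lambda)$, which proves (a).

Suppose (b) fails for some $\delta$. By homogeneity, there is a sequence of functions whose left sides equal $1$, with $\Phi\le1/\delta$ and $D_\psi+\Lambda\to0$. A subsequence converges locally in $C^1$ to a convex polynomial $\psi_\infty\ge0$ with $D_{\psi_\infty}=0$ and left side $1$.

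The polynomial $\lambda\mapsto\psi_\infty(\lambda e)$ is affine on $[0,1]$, hence on $\mathbb R$. Being nonnegative, it is constant. A finite convex function that is constant on a line is constant on every parallel line. Thus $\psi_\infty$ is invariant under translation along $e$, and its left side is $0$, a contradiction. ■

**Lemma 10:** In the setting of Section III-A, relations (8)-(10) hold.

*Proof:* Apply Lemma 9 to $\psi(\lambda_0,\dots,\lambda_m)=\phi(x_n+\sum_j\lambda_j\xi_j)$, whose $q$-th derivative is $\Lambda$-Lipschitz. Together with regularity and Young's inequality, it shows that the following are negligible:

$$\langle\nabla\phi(x(\theta_i)),\xi_m\rangle,\quad \langle G,\xi_j\rangle,\quad \eta\langle\nabla\phi(x(\theta_i)),\xi_j\rangle,\quad \eta(U^2+\Phi),\quad \Lambda/\eta,\quad \|\zeta\|(U+\|\zeta\|).$$

In $C^1[0,1]$, the function $\phi(x(\theta))$ is $O(\Phi+\Lambda)$ and lies within $O(\Lambda)$ of a polynomial of degree at most $q(m+1)$. Also, $\rho$ is affine up to $O(\eta^2)$. By exactness of $Q$,

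$$\int_0^1\phi(x)=\Phi+\mathcal N,\qquad Q\big[\theta^i\rho\,\phi(x)'\big]=\int_0^1\theta^i\rho\,\phi(x)'+\eta\mathcal N\quad(i=0,1).\tag{19}$$

Let $z$ be a vector polynomial of degree at most $m+2$, and put $z_m=\int_0^1\ell_mz$. Testing (5) against $z$ gives

$$\int_0^1\langle w',z\rangle+Q[\alpha\langle w,Pz\rangle]+\sigma Q[\rho\langle\nabla\phi(x),Pz\rangle]+\langle\alpha(0)\zeta+\sigma G,z_m\rangle=0 .\tag{20}$$

We evaluate the four terms for three choices of $z$, using (6), (19) and integration by parts.

First let $z=u$, so that $Pz=z$ and $\sigma z_m=\xi_m$. The terms are

$$\tfrac12\big[\|w\|^2\big]_0^1+\|\zeta\|^2,\quad \eta\big((2p+1)U^2+\mathcal N\big),\quad [\rho\phi(x)]_0^1-\eta\big((p-2)\Phi+\mathcal N\big),\quad \langle G,\xi_m\rangle+\eta\mathcal N .$$

This gives (8).

Next let $z=\theta u$. Then $\sigma(z-Pz)$ is a fixed multiple of $\xi_m\ell_{m+1}$, and $\sigma z_m$ is a fixed combination of the $\xi_j$. The terms are

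$$\tfrac12\|w(1)\|^2-\tfrac12U^2+\mathcal N,\qquad \mathcal N,\qquad \rho(1)\phi(x(1))-\Phi+\mathcal N,\qquad \mathcal N .$$

This gives (9).

Finally let $z=(1+\eta\theta)x$. Because $m\ge2$, the part $(1+\eta\theta)x_n$ contributes neither to $z_m$ nor to $z-Pz$. Hence $z_m$ is a bounded combination of the $\xi_j$, and $z-Pz$ equals $a\xi_m\ell_{m+1}$ plus $\eta$ times such a combination. Up to $\eta\mathcal N$, we may therefore drop the fourth term and replace $Pz$ by $z$. The first two terms add up to

$$\big[(1+\eta\theta)\langle x,w\rangle\big]_0^1+2\sigma\int_0^1\langle w,x\rangle-\sigma U^2+\eta\mathcal N .$$

By (6), $w-u$ has mean zero, and $x-x_n=O(\sigma U)$. Hence $2\sigma\int_0^1\langle w,x\rangle=[\|x\|^2]_0^1+\eta\mathcal N$. Since $\langle\nabla\phi(x),x\rangle\ge\phi(x)\ge0$, the third term is at least $\sigma\Phi+\eta\mathcal N$. This gives (10). ■

### B. A CONVEX WALL THAT RETURNS EXTRA ENERGY

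For an even integer $M$, let $\omega=\pi/M$ and $z^+=\max\{z,0\}$. The equation $z''=-\omega^2z^+$ has the solution

$$Z(\tau)=\begin{cases}\tau,&\tau\le0,\\ \omega^{-1}\sin\omega\tau,&0\le\tau\le M,\\ M-\tau,&\tau\ge M.\end{cases}$$

We add a small ripple to this wall. The incoming and outgoing stages sample it with opposite signs, so that it pushes along the motion in both directions.

**Lemma 11:** Fix a method satisfying (3). There are $\delta,\theta_0\in(0,1)$ such that, for every large even $M$, there is a convex $W\in C^\infty(\mathbb R)$ with the following properties. It vanishes on $(-\infty,0]$, and $|W^{(i)}|\le CM^{-2}$ for $2\le i\le q+1$. Apply the method with unit step to

$$z'=u,\qquad u'=-\tilde\alpha(\tau)u-\tilde\rho(\tau)W'(z),\qquad (z_{-M},u_{-M})=(-M-\theta_0,1),$$

for $-M\le\tau\le2M$, where $|\tilde\alpha|\le\delta M^{-2}$ and $|\tilde\rho-1|\le\delta/M$ at all stage times. Then $z_n$ and the stage positions $z_{n,i}$ equal $Z(n)+O(1)$. Moreover,

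$$W(z_{M/2})\ge\tfrac14,\qquad \varkappa:=-u_{2M}\in[1+c/M,\ 1+C/M].$$

*Proof:* By Dirichlet's simultaneous approximation theorem, there is an integer $k_0\ge1$ with all $k_0c_i$ as close to integers as we wish. Since $\sum b_i=1$, we can arrange that

$$\sum_ib_i\cos(2\pi k_0c_i)\ge\tfrac12 .\tag{21}$$

Put $\theta_0=1/(4k_0)$. Let $S$ be smooth and nondecreasing, with $S(z)=z^+$ outside $(0,1)$. Let $\beta\ge0$ be smooth and supported in $(\frac14,\frac34)$, with integral $1$. Define $W$ by $W(0)=0$ and

$$W'=\omega^2(S+\epsilon\chi),\qquad \chi(z)=\beta(\omega z)\sin\big(2\pi k_0\,\omega^{-1}\arcsin\omega z\big),$$

where $\chi$ is extended by zero. Each derivative of $\chi$ is bounded independently of $M$, and $S'=1$ on the support of $\chi$. For small $\epsilon>0$, $W$ is thus convex and has the stated bounds. The constants in $O(\cdot)$ below do not depend on $\epsilon$ or $\delta$.

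In the norm $\omega|z|+|u|$, the vector field vanishes at the origin and is $O(\omega)$-Lipschitz. The stage equations are therefore uniquely solvable, and this norm stays $O(1)$ for $3M$ steps. Consequently $z_{n,i}=z_n+c_iu_n+O(\omega)$, and the stage accelerations are

$$-\omega^2\big(S(z_{n,i})+\epsilon\chi(z_{n,i})\big)+O(\delta\omega^2).$$

Compare one step with the exact flow of $z''=-\omega^2z^+$ from $(z_n,u_n)$. By (3), both give the position $z_n+u_n-\frac12\omega^2z_n^++O(\omega^2)$. The exact velocity is

$$u_n-\omega^2\int_0^1(z_n+\theta u_n)^+d\theta+O(\omega^3).$$

If $|z_n|>C$, then by (3) both this integral and $\sum_ib_iS(z_{n,i})$ equal $(z_n+u_n/2)^++O(\omega)$. Otherwise they differ by $O(1)$. The local errors are thus

$$\Delta z_n=O(\omega^2),\qquad \Delta u_n=-\epsilon\omega^2\sum_ib_i\chi(z_{n,i})+O\big(\omega^2(\delta+\omega+\mathbf 1_{|z_n|\le C})\big).\tag{22}$$

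The exact unit-time flow is $e^\omega$-Lipschitz in our norm. Summing (22) gives $z_n=Z(n-\theta_0)+O(1)$ and $u_n=Z'(n-\theta_0)+O(\omega)$. This proves the claim about positions. It also gives $W(z_{M/2})=\frac12+O(\omega)$ and $\varkappa=1+O(\omega)$.

It follows that only $O(1)$ indices have $|z_n|\le C$. Summing (22) a second time yields the sharper estimate

$$z_{n,i}=Z(\tau_{n,i})+O(\epsilon+\delta+\omega),\qquad \tau_{n,i}=n+c_i-\theta_0 .\tag{23}$$

The exact flow conserves $\frac12u^2+\frac12\omega^2(z^+)^2$. Step $n$ therefore changes this energy by $Z'(n-\theta_0)\Delta u_n+O(\omega^3)$. The first and last positions are negative, so (22) and (23) give

$$\frac{\varkappa^2-1}2=-\epsilon\omega^2\sum_{n,i}b_iZ'(\tau_{n,i})\chi(Z(\tau_{n,i}))+O\big(\omega(\epsilon^2+\delta+\omega)\big).$$

The quantity $\omega^{-1}\arcsin(\omega Z(\tau))$ equals $\tau$ on $[0,M/2]$ and $M-\tau$ on $[M/2,M]$. Since $M$ is an integer,

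$$Z'(\tau)\chi(Z(\tau))=B(\omega\tau)\sin(2\pi k_0\tau),$$

where $B(y)=\beta(\sin y)|\cos y|$ on $[0,\pi]$ and $B=0$ elsewhere. The function $B$ is smooth with integral $2$, so $\omega\sum_nB(\omega\tau_{n,i})=2+O(\omega)$. Also, $\sin(2\pi k_0\tau_{n,i})=-\cos(2\pi k_0c_i)$. By (21),

$$\frac{\varkappa^2-1}2\ge\epsilon\omega-C\omega(\epsilon^2+\delta+\omega).$$

Choose $\epsilon$ small, then $\delta$ small and $M$ large. The right side is then at least $\epsilon\omega/2$. ■

## V. A QUADRATIC EXAMPLE

In (14), geometric decay begins after about $\mu^{-1/(p-2)}$ steps. A scalar quadratic shows that this exponent cannot be improved for methods of arbitrarily high order.

**Proposition 12:** Fix a method of order $r\ge2$ and a sufficiently small $h$. Let $f(x)=\mu x^2/2$ with $\mu=N^{-(p-2)-2/(r+1)}$, and let $x_0=1$. Then $\max\{f(x_N),f(x_{N+1})\}\ge N^{-C}$ for all large $N$.

*Proof:* In (16), put $\omega_n^2=\mu\hat\rho(n)$ and $z_n=\omega_nx_n+\mathrm iu_n$. For $n\le N+1$ we have $\omega_n^{r+1}=O(1/N)$. If friction is dropped and $\hat\rho$ is frozen, one step multiplies $z_n$ by $R(-\mathrm i\omega_n)$. By the order condition, this factor has modulus at least $1-C/N$.

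Friction, the variation of $\hat\rho$, and the change from $\omega_n$ to $\omega_{n+1}$ each contribute $O(h/t_n)|z_n|$. Hence

$$|z_{n+1}|\ge(1-C/N-Ch/t_n)|z_n|.$$

Since $|z_0|=ph\sqrt\mu$, we obtain $|z_N|\ge N^{-C}$. Finally, $x_{N+1}-x_N=u_N+o(|z_N|)$, so $|z_N|\le C(|x_N|+|x_{N+1}|)$. ■

Say that a method *attains* (1) if, for every sufficiently small fixed $h$, there are $C,c>0$ such that (1) holds along some trajectory, for all $N$, all $\mu>0$ and all $\mu$-strongly convex members of $\mathcal F_q$.

**Corollary 13:** A method of order $r\ge2$ does not attain (1) if $p>q$ or $p<3-2/(r+1)$. A-stable methods of arbitrarily high order that attain (1) exist if and only if $3\le p\le q$.

*Proof:* For $p>q$, use Theorem 7, whose functions are strongly convex. For $p<3-2/(r+1)$, the product $\mu N$ in Proposition 12 is a positive power of $N$. Then $(1-c\mu)^N$ decays faster than every power of $N$, so (1) fails. Every $p<3$ falls in this range when $r$ is large.

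For $3\le p\le q$, we have $\mu^{1/(p-2)}\ge\mu$. Hence (14) implies (1) for every $\mathcal M_{m,q}$, and Lemma 4 completes the proof. ■

**Remark 14:** For $p=2$, no method of order at least two attains (1). This includes the two-stage method of order four used in the experiments of [10]. Thus [10, Theorem 21] does not hold as stated, although its hypothesis $q\ge p$ is exactly the right one for the factor $N^{-p}$.

## VI. CONCLUSION AND DISCUSSION

For Runge-Kutta discretizations of (2) with order at least two and small constant steps, the optimal worst-case error on $\mathcal F_q$ is $\Theta(N^{-\min\{p,q\}})$. Higher order and stronger linear stability cannot improve it, since the instability behind the lower bound occurs while the stage equations are still contractions. The integrators $\mathcal M_{m,q}$ attain this rate.

Our bounds count implicit steps and do not include the cost of solving them. The hard function depends on $N$ and $h$, and its dimension may grow with $N$. Large or variable step sizes and fixed dimension remain open. So does the largest exponent attained by classical families such as Radau IIA.
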